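# The implicit calibration of learning that does not waste data

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Simchowitz and Hardt bounded the group calibration gap of a score by the square root of its excess risk over the Bayes score. We show that the Bayes score can be replaced by an attainable benchmark: an explicit learner that sees a few more examples. The number of extra examples depends on the groups and on the resolution of the calibration plot, but not on the sample size $n$. The bound holds for every distribution and every learning algorithm. Its additive error is optimal, and the earlier bound is its limit as the number of extra examples grows.

It follows that calibration is controlled by the slope of the optimal learning curve rather than by its height. Under any prior over tasks, an optimal learner has binned group calibration gap $O(n^{-1/2})$ at most sample sizes, however far it is from the Bayes score. The main tool is a maximal inequality for cross-validation that needs only mean-square stability.

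## 1 Introduction

Most risk scores are trained for accuracy alone. Liu, Simchowitz and Hardt [19] showed that this practice favors one fairness criterion over the others. For a score $f$, a group attribute $A$ and a $\kappa$-strongly convex loss, they bounded the *calibration* and *sufficiency* gaps by

$$\max\{\mathbf{cal}_f(A),\mathbf{suf}_f(A)\}\le 4\sqrt{(\mathcal L(f)-\mathcal L^*)/\kappa}.\tag{1}$$

Here $\mathcal L^*$ is the risk of the Bayes score, which knows the conditional probability of the outcome exactly.

Reaching $\mathcal L^*$ may take unlimited data. On a hard problem, (1) is therefore uninformative even for the best possible learning algorithm. Later work obtained calibration far from the Bayes score by enforcing it during training, or by assuming that the model class can represent the groups and the corresponding corrections.

We ask whether it is enough for a learner to make good use of the data it has. We find that it is, with no assumption on the model class or on how the groups are defined.

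### 1.1 Our results

Consider a finite family $\mathcal A$ of attributes, each taking at most $K$ values, and put $H=K+\log|\mathcal A|$. Write $\mathbf{cal}^B_f(A)$ for the calibration gap measured with bins of width $1/B$. It equals the exact gap for scores reported on that grid, and it tends to the exact gap for every score as $B\to\infty$. Our main result changes the benchmark in (1).

**Theorem 1.1 (Informal).** *For every learner $\hat f$ that uses $n$ examples, there is a learner $\hat f^+$ that uses $n+O(HB^3)$ examples such that, on every distribution,*

$$\mathbb E\max_{A\in\mathcal A}\mathbf{cal}^B_{\hat f}(A)^2\le O(1)\cdot\frac{\mathbb E\mathcal L(\hat f)-\mathbb E\mathcal L(\hat f^+)}{\kappa}+O\Big(\frac{HB}{n}\Big).$$

*One extra example suffices if the leading constant may depend on $H$ and $B$.*

The guarantee concerns the unmodified learner $\hat f$. The learner $\hat f^+$ serves only as a benchmark, and its risk is never below $\mathcal L^*$.

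The proof has two cases. If the score changes appreciably when a few examples are exchanged, then averaging over subsamples lowers the risk. If it does not, then cross-validation measures its miscalibration as accurately as $n$ fresh examples would, and correcting the miscalibration lowers the risk. The same variance governs both cases, so it cancels.

To quantify the improvement, draw the distribution from an arbitrary prior. Define the *regret* $\rho$ of a learner by comparing its average risk with that of the best learner *with the same sample size*. For models pretrained on tasks sampled from a prior [21], regret is the suboptimality of the pretraining objective.

**Theorem 1.2 (Informal).** *Fix $H$, $B$ and any prior. At 99% of the sample sizes $n\in[N,2N)$, every learner satisfies*

$$\mathbb E\max_{A\in\mathcal A}\mathbf{cal}^B_{\hat f}(A)\le O\big(\sqrt\rho+n^{-1/2}\big).$$

Suppose that the best learner has excess risk $O(n^{-\alpha})$ for some $\alpha\in[0,1]$. The case $\alpha=0$ covers every problem. The table gives the term added to $\sqrt\rho$ at most sample sizes. The middle column comes from the standard argument of recalibrating on held-out data (Appendix B.3).

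| Gap | From (1) | Held-out data | This paper |
|---|---|---|---|
| Binned | $n^{-\alpha/2}$ | $n^{-(1+\alpha)/4}$ | $n^{-1/2}$ |
| Smooth | $n^{-\alpha/2}$ | $n^{-(1+\alpha)/4}$ | $n^{-\min\{1/2,\;2(1+\alpha)/5\}}$ |

After rounding the score, we also bound the exact calibration and sufficiency gaps at the rate $n^{-(1+\alpha)/5}$. This improves on (1) for $\alpha<2/3$. Unlike the rates in the last column, it can also be derived with held-out data.

**Theorem 1.3 (Informal).** *For a single attribute, the additive term in Theorem 1.1 is optimal in $n$, $K$ and $B$. At least one extra example is necessary. Theorem 1.2 is false without binning, and false if no sample sizes are excluded.*

The conflict between fairness criteria identified in [19] also persists far from the Bayes score. A learner with small regret generally violates separation and independence when base rates differ (Section 2.2).

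### 1.2 Related work

That a calibration violation can be converted into a decrease in risk is the basis of multicalibration algorithms [12]. Błasiok et al. [4] and Globus-Harris et al. [11] characterize forms of calibration by the absence of such improvements. Their improved score is selected with knowledge of the distribution. Ours must be learned from essentially the same data as the original score.

The closest successor to [19] is due to Błasiok, Gopalan, Hu, Kalai and Nakkiran [3]. They show that networks minimizing the population loss are multicalibrated against smaller networks, at all but a bounded number of network sizes. We borrow their idea of discarding the sizes at which the optimal risk falls quickly, and apply it to sample sizes. Their theorem needs no prior, but it needs the model family to be closed under corrections by the auditors. Our results need no closure property and apply to arbitrary attributes. Neither result implies the other. Eaton et al. [10] combine averaging with flatness of a learning curve, indexed by model size, to bound disagreement between models.

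Algorithms designed for multicalibration attain the minimax rate $\widetilde\Theta(n^{-1/3})$ for the exact gap [6, 22]. This is faster than our worst-case rate for that gap, but it says nothing about learners trained only for accuracy. Dawid [7] proved that a Bayesian forecaster is calibrated over a long sequence of forecasts. Theorem 1.2 is a finite-sample counterpart for a single trained score. The held-out argument in the table is similar in spirit to pinning lemmas [20].

The variance of one cross-validation estimate is controlled by mean-square stability or loss stability [14, 17, 2]. Summing these bounds over a family $G$ of estimates costs a factor $|G|$, and the exponential tail bounds we know of require stronger notions of stability [18]. Our Lemma B.1 costs only $\log|G|$. It extends Nemirovski's inequality for independent sums [8]. We also use bagging [5] and the identity that equates the gain from averaging with the variance of the ensemble [16].

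## 2 Formal setup and results

Let $Z=(X,Y)\sim\mathcal D$ with $Y\in\{0,1\}$, and write $\mathcal D[\varphi]=\int\varphi\,d\mathcal D$. A *score* is a map $f:\mathcal X\to[0,1]$. A *learner* is a possibly randomized map from i.i.d. samples to scores. All maps are assumed measurable, and logarithms are natural.

We include the attributes in $X$, so each $A\in\mathcal A$ is a map $\mathcal X\to[K]$. A learner without access to the attributes is one that ignores these coordinates. The risk is $\mathcal L(f)=\mathbb E\,\ell(f(X),Y)$, and $\mathcal L^*$ is the risk of $\mathbb E[Y\mid X]$. For a single attribute, this is the calibrated Bayes risk of [19]. As in that paper,

$$\mathbf{cal}_f(A)=\mathbb E\big|f-\mathbb E[Y\mid f,A]\big|,\qquad \mathbf{suf}_f(A)=\mathbb E\big|\mathbb E[Y\mid f]-\mathbb E[Y\mid f,A]\big|.$$

We bin with the tent functions $w_b(v)=(1-|Bv-b|)_+$ for $b=0,\dots,B$, which sum to one on $[0,1]$. These bins, and the smooth gap below, go back to Kakade and Foster [13].

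**Definition 1.** The *binned gap* and its version for group $a$ are

$$\mathbf{cal}^B_f(A)=\sum_{a,b}\big|\mathbb E[\mathbf 1\{A=a\}\,w_b(f)(Y-f)]\big|,\qquad \mathbf{cal}^B_f(a;A)=\sum_b\big|\mathbb E[w_b(f)(Y-f)\mid A=a]\big|.$$

The *smooth gap* $\mathbf{scal}_f(A)$ is the supremum of $\mathbb E[\varphi_A(f)(Y-f)]$ over 1-Lipschitz functions $\varphi_1,\dots,\varphi_K:[0,1]\to[-1,1]$. The *rounded score* $[f]_B$ reports $b/B$ with probability $w_b(f(X))$.

**Lemma 2.1.** *For every score $f$ and attribute $A$:*

- *(a) $\mathbf{suf}_f(A)\le2\,\mathbf{cal}_f(A)$.*
- *(b) $\mathbf{cal}^B_f(A)\le\mathbf{cal}_f(A)$, with equality if $f$ takes values in $\{0,1/B,\dots,1\}$, and $\mathbf{cal}^B_f(A)\to\mathbf{cal}_f(A)$ as $B\to\infty$. The same holds within each group.*
- *(c) $\mathbf{cal}_{[f]_B}(A)\le\mathbf{cal}^B_f(A)+1/(2B)$.*
- *(d) $\mathbf{scal}_f(A)\le\sum_{B\in\{1,2,4,\dots\}}\mathbf{cal}^B_f(A)/B$.*

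All proofs appear in the appendices.

### 2.1 Sufficiency and calibration

Like [19], we work with strongly convex Bregman losses.

**Assumption 1.** There is a continuous convex function $\psi$ on $[0,1]$, differentiable on $(0,1)$, whose divergence $d(q,z)=\psi(q)-\psi(z)-\psi'(z)(q-z)$ satisfies $\ell(z,y)=d(y,z)$ and $d(q,z)\ge\kappa(q-z)^2$ for all $q,z\in[0,1]$. Derivatives at the endpoints are one-sided and may be infinite, with $0\cdot\infty=0$.

The square loss has $\kappa=1$. The logistic loss has $\kappa=2$, by Pinsker's inequality.

**Theorem 2.2 (Calibration is controlled by a few more examples).** *Let Assumption 1 hold and let $n,k,B\ge1$ be integers. For every learner $\hat f$ on $n$ examples there is a learner $\hat f^+$ on $n+k$ examples such that, for every $\mathcal D$ with $\mathbb E\mathcal L(\hat f)<\infty$,*

$$\mathbb E\max_{A\in\mathcal A}\mathbf{cal}^B_{\hat f}(A)^2\le\Big(4+\frac{c_1HB^3}{k}\Big)\Delta+\frac{c_2HB}{n+k},\qquad \Delta:=\frac{\mathbb E\mathcal L(\hat f)-\mathbb E\mathcal L(\hat f^+)}{\kappa}.\tag{2}$$

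*Moreover, for each attribute $A$, group $a$ and $p\in(0,1]$, there is such a learner for which, whenever $\Pr[A=a]=p$,*

$$\mathbb E\,\mathbf{cal}^B_{\hat f}(a;A)^2\le\frac1p\Big[\Big(4+\frac{c_1B^3}{pk}\Big)\Delta+\frac{c_2B}{n+k}\Big].\tag{3}$$

*One may take $c_1=25000$ and $c_2=832$.*

We have not optimized the constants. If $\hat f$ reports scores on the grid, then (2) bounds the exact calibration and sufficiency gaps, by Lemma 2.1.

To recover (1), apply the theorem to the learner that always returns $f$, and use $\mathcal L(\hat f^+)\ge\mathcal L^*$. Let $k\to\infty$ and then $B\to\infty$. This gives $\mathbf{cal}_f(A)\le2\sqrt{(\mathcal L(f)-\mathcal L^*)/\kappa}$, and Lemma 2.1(a) gives (1) with the same constant. In the same way, (3) gives the per-group calibration bound of [19]. We do not treat per-group sufficiency.

Now draw $\mathcal D$ from a prior. Let $R(\hat f)=\mathbb E\mathcal L(\hat f)$, where the expectation includes this draw. Let $R_n$ be the infimum of $R$ over learners on $n$ examples. Define

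$$\rho=\frac{R(\hat f)-R_n}{\kappa},\qquad r_n=\frac{R_n-\mathbb E\mathcal L^*}{\kappa},\qquad \sigma_n=\sup_{k\ge1}\frac{r_n-r_{n+k}}{k}.$$

These are the regret of $\hat f$, and the height and slope of the optimal learning curve. The sequence $r_n$ is nonnegative and nonincreasing, and $r_0\le\max_y\ell(1/2,y)/\kappa$. Inequality (1) bounds the expected gaps by $4\sqrt{\rho+r_n}$. We replace the height by the slope.

**Corollary 2.3 (Calibration of learners with small regret).** *There is a universal constant $C$ such that, for every prior, every learner on $n\ge1$ examples and every positive $s\ge\sigma_n$:*

- *(a) $\mathbb E\max_A\mathbf{cal}^B_{\hat f}(A)\le C\big(\sqrt\rho+\sqrt{HB^3s}+\sqrt{HB/n}\big)$ for every $B$.*
- *(b) $\mathbb E\max_A\mathbf{scal}_{\hat f}(A)\le C\big(\sqrt\rho+(Hs)^{2/5}+\sqrt{H/n}\big)$.*
- *(c) $\mathbb E\max_A\max\{\mathbf{cal}_{[\hat f]_B}(A),\mathbf{suf}_{[\hat f]_B}(A)\}\le C\big(\sqrt\rho+(Hs)^{1/5}\big)$ for $B=\lceil(Hs)^{-1/5}\rceil$.*

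*Furthermore, for every $N\ge0$ and $s>0$, at most $r_N/s$ sample sizes $n\ge N$ have $\sigma_n>s$.*

Taking $s=100r_N/N$ gives Theorem 1.2 and the rates in Section 1.1. The exceptional sample sizes depend only on the prior and the loss.

Regret is measured against learners that see all of $X$. Thus, as in [19], a learner that ignores a predictive attribute is charged for the information it discards. The same holds for a learner with a poorly chosen model class. It is no longer charged for the error that every learner must make with $n$ examples.

### 2.2 Lower bounds for separation

The separation and independence gaps of [19] are

$$\mathbf{sep}_f(A)=\mathbb E\big|\mathbb E[f\mid Y,A]-\mathbb E[f\mid Y]\big|,\qquad\mathbf{ind}_f(A)=\mathbb E\big|\mathbb E[f\mid A]-\mathbb Ef\big|.$$

Suppose that $\bar q=\Pr[Y=1]$ lies in $(0,1)$. Put $q_A=\Pr[Y=1\mid A]$ and

$$Q_A=\mathbb E|q_A-\bar q|,\qquad C_f=1-\mathbb E[f\mid Y=1]+\mathbb E[f\mid Y=0].$$

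For the Bayes score, $C_f$ is the noise constant of [19].

**Corollary 2.4.** *In the setting of Corollary 2.3, let $\epsilon=2C\big(\sqrt\rho+\sqrt{Ks}+\sqrt{K/n}\big)$. Every attribute with $K$ values satisfies*

$$\mathbb E\,\mathbf{sep}_{\hat f}(A)\ge\mathbb E[C_{\hat f}\,Q_A]-\epsilon,\qquad\mathbb E\,\mathbf{ind}_{\hat f}(A)\ge\mathbb E\,Q_A-\epsilon.$$

### 2.3 Lower bounds for calibration

This section uses the square loss. The optimal learner is then $f_n(x)=\mathbb E[Y\mid Z_1,\dots,Z_n,X=x]$, and $\rho=\mathbb E(\hat f-f_n)^2$.

**Theorem 2.5.** *Let $B\ge2$ and $N\ge KB^3$. There are a prior, an attribute with $K$ values and a number $\eta>0$ with $\frac{KB}{384N}\le\eta^2\le\frac{KB}{128N}$ such that:*

- *(a) $\sigma_n\le2\eta^2/N$ for at least half of the sample sizes $n\in[N,2N)$.*
- *(b) Every learner on $n\le2N$ examples with $\rho\le\eta^2$ has $\mathbb E\,\mathbf{cal}_{\hat f}(A)\ge\mathbb E\,\mathbf{cal}^B_{\hat f}(A)\ge\eta/4$. This includes learners whose predictions are randomized.*

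When $N\gg KB^3$, the slope term in Corollary 2.3(a) is negligible compared with $\eta$. Hence the term $\sqrt{KB/n}$ is necessary there, and so is the additive term in (2).

When $N=KB^3$, we have $K\sigma_n\le B^{-5}$ and $\eta\ge1/(20B)$. With $s=B^{-5}/K$, every learner therefore has $\mathbb E\,\mathbf{cal}+\sqrt\rho=\Omega((Ks)^{1/5})$. The rounded optimal learner matches this bound, because rounding adds at most $1/(4B^2)$ to the risk. In this sense the exponent $1/5$ in Corollary 2.3(c) is optimal.

**Theorem 2.6.** *Fix $n\ge1$ and let $A$ be constant.*

- *(a) For some prior, with probability at least $1/4$, $\mathbf{cal}^B_{f_n}(A)\ge1/18$ for all $B$.*
- *(b) For every integer $M\ge2n$ there is a prior with $\sigma_n\le1/(4M)$ and $r_n\ge1/9$, under which $\mathbf{cal}_{f_n}(A)\ge1/6$ always.*

No learner on $n$ examples has smaller average risk than $f_n$. So part (a) shows that the benchmark needs at least one extra example, and that exceptional sample sizes occur. Part (b) shows that some binning, smoothing or rounding is needed. In that example (1) is vacuous, whereas Corollary 2.3 bounds the binned gap by $O(n^{-1/2})$ for each fixed $B$.

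**Conclusion.** Group calibration at a fixed resolution follows from using data efficiently, whether or not the resulting score is accurate. This reinforces the caution in [19]: a calibration audit may show little beyond competent training. We leave open whether $HB^3$ extra examples are needed for a universal leading constant, and whether the exponent $2/5$ is optimal. The best rate for the exact gap as a function of $n$ alone also remains open.

## References

1. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
2. P. Bayle, A. Bayle, L. Janson, L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.
3. J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.
4. J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? arXiv:2305.18764.
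5. L. Breiman. Bagging predictors. *Machine Learning*, 1996.
6. N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
7. A. P. Dawid. The well-calibrated Bayesian. *JASA*, 1982.
8. L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
9. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
10. E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, J. Sorrell. Model agreement via anchoring. arXiv:2602.23360.
11. I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. arXiv:2301.13767.
12. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
13. S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 2008.
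14. S. Kale, R. Kumar, S. Vassilvitskii. Cross-validation and mean-square stability. *ICS*, 2011.
15. J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.
16. A. Krogh, J. Vedelsby. Neural network ensembles, cross validation, and active learning. *NIPS*, 1994.
17. R. Kumar, D. Lokshtanov, S. Vassilvitskii, A. Vattani. Near-optimal bounds for cross-validation via loss stability. *ICML*, 2013.
18. J. Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.
19. L. T. Liu, M. Simchowitz, M. Hardt. The implicit fairness criterion of unconstrained learning. arXiv:1808.10013.
20. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
21. S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka, F. Hutter. Transformers can do Bayesian inference. *ICLR*, 2022.
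22. G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

## A Proof of Lemma 2.1

(a) We have $|\mathbb E[Y\mid f]-\mathbb E[Y\mid f,A]|\le|\mathbb E[Y-f\mid f]|+|\mathbb E[Y-f\mid f,A]|$. By Jensen's inequality, each term has mean at most $\mathbf{cal}_f(A)$.

(b) Define signed measures on $[0,1]$ by $\nu_a(\varphi)=\mathbb E[\mathbf 1\{A=a\}\varphi(f)(Y-f)]$. Then $\mathbf{cal}_f(A)$ is the sum of their total variations, and $\mathbf{cal}^B_f(A)=\sum_{a,b}|\nu_a(w_b)|$. The inequality holds because $\sum_bw_b=1$, and the equality case is immediate.

For continuous $\varphi$ with $|\varphi|\le1$, the interpolants $I_B\varphi=\sum_b\varphi(b/B)w_b$ converge uniformly to $\varphi$. Hence $\liminf_B\sum_b|\nu_a(w_b)|\ge\nu_a(\varphi)$. Taking the supremum over $\varphi$ proves convergence for each $a$.

(c) The gap of $[f]_B$ is $\sum_{a,b}|\mathbb E[\mathbf 1\{A=a\}w_b(f)(Y-b/B)]|$. The claim follows from $\sum_bw_b(v)|v-b/B|\le1/(2B)$.

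(d) Expand $\varphi_a=I_1\varphi_a+\sum_{B=2,4,\dots}(I_B\varphi_a-I_{B/2}\varphi_a)$, which converges uniformly. The term with index $B$ is a combination of the tents at resolution $B$, with coefficients at most $1/B$ in absolute value. Apply $\nu_a$ and sum over $a$. ∎

## B Proof of Theorem 2.2

We need two lemmas. The first controls many cross-validation errors at once. Throughout, $\operatorname{avg}_I$ denotes the average over all $I\subset[N]$ with $|I|=n$.

**Lemma B.1 (Maximal inequality for cross-validation).** *Let $n\ge0$, $k\ge1$ and $N=n+k$, and let $Z_1,\dots,Z_N$ be i.i.d. from $\mathcal D$. Let $u(z;z_1,\dots,z_n)$ be bounded and symmetric in $z_1,\dots,z_n$. Put $u_I=u(\cdot\,;(Z_i)_{i\in I})$ and $\bar u=\operatorname{avg}_Iu_I$. Let $G$ be a finite family of at least two functions with values in $[-1,1]$, and define*

$$\xi_g=\operatorname{avg}_I\Big(\frac1k\sum_{j\notin I}g(Z_j)u_I(Z_j)-\mathcal D[gu_I]\Big).$$

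*Then*

$$\mathbb E\max_{g\in G}\xi_g^2\le2e\log|G|\,\Big(\frac{\mathbb E\,\mathcal D[u_{[n]}^2]}{N}+\frac{\mathbb E\,\mathcal D[(u_{[n]}-\bar u)^2]}{k}\Big).$$

The second lemma lets us average and correct scores under any admissible loss.

**Lemma B.2.** *Let $v_1,\dots,v_m\in[0,1]$ have mean $\bar v$, and let $h\in\mathbb R$. There is $z\in[0,1]$, depending measurably on these numbers, such that for both $y\in\{0,1\}$,*

$$\operatorname{avg}_i\ell(v_i,y)\ge\ell(z,y)+\kappa\big[\operatorname{avg}_i(v_i-\bar v)^2+2h(y-\bar v)-h^2\big].$$

We first deduce the theorem, and prove the lemmas in Sections B.1 and B.2.

**Reductions.** We may assume that the learner is deterministic and symmetric in its examples. To arrange this, attach an independent uniform tag to each example, and present every subsample in the order of its tags. Use one random seed for all runs. Each run then has the law of the original learner. We argue conditionally on the seed and average at the end.

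We prove (2) and (3) together, using a set $U\subset\mathcal X$ of probability $p$ and a family $G$.

- For (2), take $U=\mathcal X$, $p=1$ and $G=\{\chi\circ A:A\in\mathcal A,\ \chi:[K]\to\{\pm1\}\}$.
- For (3), take $U=\{A=a\}$, let $G$ consist of the constants $\pm1$, and set $H=1$.

In both cases $G=-G$ and $2e\log|G|\le6H$.

**Notation.** Let $k_1=\lceil k/2\rceil$, $k_2=\lfloor k/2\rfloor$ and $N=n+k_1$. Split the data into $Z_1,\dots,Z_N$ and $Z'_1,\dots,Z'_{k_2}$. Let $f_I$ be the score trained on $(Z_i)_{i\in I}$, and put $f=f_{[n]}$ and $\bar f=\operatorname{avg}_If_I$. Define

$$u_{b,I}(x,y)=\mathbf 1_U(x)\,w_b(f_I(x))\,(y-f_I(x)),\qquad u_b=u_{b,[n]},\qquad\bar u_b=\operatorname{avg}_Iu_{b,I},$$

$$\mu_{b,g}=\mathcal D[gu_b],\qquad\Gamma=\sum_b\max_g\mu_{b,g}.$$

In the first case $\Gamma\ge\max_A\mathbf{cal}^B_f(A)$, and in the second $\Gamma=p\,\mathbf{cal}^B_f(a;A)$. It therefore suffices to show that

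$$\frac{\mathbb E\Gamma^2}{p}\le(4+c_1\tau)\Delta+c_2\varepsilon,\qquad\text{where }\tau=\frac{HB^3}{pk},\quad\varepsilon=\frac{HB}{n+k}.\tag{4}$$

We measure instability by

$$V=\mathbb E\,\mathcal D[\mathbf 1_U(f-\bar f)^2]=\mathbb E\,\mathcal D[\mathbf 1_U\operatorname{avg}_I(f_I-\bar f)^2],$$

where the equality holds by exchangeability.

**Step 1: estimating the miscalibration.** Define

$$\hat\mu_{b,g}=\operatorname{avg}_I\frac1{k_1}\sum_{j\in[N]\setminus I}g(X_j)u_{b,I}(Z_j)+\frac1{k_2}\sum_{j=1}^{k_2}g(X'_j)(u_b-\bar u_b)(Z'_j),$$

with the second term equal to zero if $k_2=0$. The two terms estimate $\mathcal D[g\bar u_b]$ and $\mathcal D[g(u_b-\bar u_b)]$. Denote their errors by $\xi_{b,g}$ and $\xi'_{b,g}$. Put $\alpha_b=\mathbb E\,\mathcal D[u_b^2]$ and $\beta_b=\mathbb E\,\mathcal D[(u_b-\bar u_b)^2]$. Then

$$\mathbb E\max_g\xi_{b,g}^2\le6H\Big(\frac{2\alpha_b}{n+k}+\frac{2\beta_b}{k}\Big),\qquad\mathbb E\max_g(\xi'_{b,g})^2\le6H\,\frac{3\beta_b}{k}.$$

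The first bound is Lemma B.1. For $k\ge2$, the second is the case $n=0$ of that lemma, applied conditionally on $Z_1,\dots,Z_N$, together with $k_2\ge k/3$. For $k=1$ it follows from Cauchy–Schwarz.

Since $\sum_bw_b^2\le1$, we have $\sum_b\alpha_b\le p$. The map $v\mapsto(w_b(v)(y-v))_b$ is Lipschitz into Euclidean space, with constant $\sqrt2B+1\le\sqrt6B$. The mean of a set of vectors minimizes the average squared distance to them. Comparing $(\bar u_b)_b$ with the image of $\bar f$ under this map therefore gives $\sum_b\beta_b\le6B^2V$.

Let $\Xi=\sum_b\max_g|\hat\mu_{b,g}-\mu_{b,g}|$. Cauchy–Schwarz over the $B+1\le2B$ bins yields

$$\frac{\mathbb E\,\Xi^2}{p}\le\frac{2B}{p}\sum_b\Big(\frac{24H\alpha_b}{n+k}+\frac{60H\beta_b}{k}\Big)\le48\varepsilon+720\tau V.\tag{5}$$

**Step 2: constructing the benchmark.** Let $g_b$ maximize $\hat\mu_{b,g}$, and put $\hat\Gamma=\sum_b\hat\mu_{b,g_b}$. Then $\hat\Gamma\ge0$ because $G=-G$, and $0\le\Gamma\le\hat\Gamma+\Xi$. For a constant $\Lambda\ge3$ to be chosen, set

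$$t=\frac{\hat\Gamma}{\Lambda p},\qquad h(x)=t\,\mathbf 1_U(x)\sum_bg_b(x)w_b(f(x)).$$

Define $\hat f^+(x)$ by applying Lemma B.2 to the values $f_I(x)$ and to $h(x)$.

We have $|h|\le t\mathbf 1_U$ and $\mathcal D[h\,(y-f)]=t\sum_b\mu_{b,g_b}\ge t(\hat\Gamma-\Xi)$. Also,

$$2h(y-\bar f)\ge2h(y-f)-2h^2-\tfrac12\mathbf 1_U(f-\bar f)^2.$$

Every $f_I$ has the law of $\hat f$. Taking expectations in Lemma B.2 gives

$$\Delta\ge\frac V2+\mathbb E\big[2t(\hat\Gamma-\Xi)-3pt^2\big]\ge\frac V2+\frac{\mathbb E[\hat\Gamma^2-2\hat\Gamma\Xi]}{\Lambda p}.$$

Now use the identity $\hat\Gamma^2-2\hat\Gamma\Xi=\frac34(\hat\Gamma+\Xi)^2-13\Xi^2+\frac14(\hat\Gamma-7\Xi)^2$ to obtain

$$\frac34\cdot\frac{\mathbb E\Gamma^2}{p}\le\Lambda\Delta+13\,\frac{\mathbb E\,\Xi^2}{p}-\frac{\Lambda V}{2}.\tag{6}$$

**Step 3: cancelling the instability.** Choose $\Lambda=3+18750\tau$, so that $\Lambda/2\ge13\cdot720\,\tau$. Substituting (5) into (6) gives $\frac34\mathbb E\Gamma^2/p\le\Lambda\Delta+624\varepsilon$, which is (4). ∎

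### B.1 Proof of Lemma B.1

Let $T=\max_g|\xi_g|$, and let $g^*$ be the first maximizer in a fixed ordering of $G$. Define $F\in\mathbb R^G$ by $F_g=\xi_g\mathbf 1\{g=g^*\}$. This is a symmetric function of $Z_1,\dots,Z_N$. Write $c=2e\log|G|$.

**A martingale bound.** Let $M_j=\mathbb E[F\mid Z_1,\dots,Z_j]$. We claim that

$$\sum_{j=0}^{N-1}\mathbb E\|M_{j+1}-M_j\|_1^2\le c\,\mathbb ET^2.\tag{7}$$

For $1<q\le2$, the uniform convexity inequality of [1] states that

$$\|x+v\|_q^2+\|x-v\|_q^2\ge2\|x\|_q^2+2(q-1)\|v\|_q^2.$$

Hence $t\mapsto\|x+tv\|_q^2-(q-1)t^2\|v\|_q^2$ is convex, and

$$\|x+v\|_q^2\ge\|x\|_q^2+\langle\nabla\|x\|_q^2,v\rangle+(q-1)\|v\|_q^2.$$

Apply this with $x=M_j$ and $v=M_{j+1}-M_j$. The linear terms have mean zero, so

$$(q-1)\sum_j\mathbb E\|M_{j+1}-M_j\|_q^2\le\mathbb E\|F\|_q^2=\mathbb ET^2.$$

Take $q=1+1/(2\log|G|)\le2$. Then $\|v\|_1^2\le|G|^{2(q-1)}\|v\|_q^2=e\|v\|_q^2$, which proves (7).

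**Duality.** Let $\mathbb E_N$ integrate out $Z_N$. We have $\mathbb ET^2=\sum_g\mathbb E[F_g\xi_g]$. By symmetry, every pair $(I,j)$ in the definition of $\xi_g$ contributes equally. Taking the pair $([n],N)$, and using that $\mathbb E_N$ is self-adjoint, we find

$$\mathbb ET^2=\mathbb E\big[Q\,u_{[n]}(Z_N)\big],\qquad Q:=\sum_gg(Z_N)(F_g-\mathbb E_NF_g).$$

Holding $Z_N$ fixed, take the orthogonal Hoeffding decompositions [9] in $Z_1,\dots,Z_{N-1}$:

$$Q=\sum_{J\subset[N-1]}Q^J,\qquad u_{[n]}(Z_N)=\sum_{J\subset[n]}u^J(Z_N).$$

By symmetry, the second moments $\gamma_d=\mathbb E(Q^J)^2$ and $a_d=\mathbb E\,u^J(Z_N)^2$ depend only on $d=|J|$. Orthogonality gives

$$\mathbb ET^2\le\sum_{d=0}^n\binom nd\sqrt{\gamma_da_d}.\tag{8}$$

For $0\le j\le N-1$, the bound $|g|\le1$ implies

$$\big|\mathbb E[Q\mid Z_1,\dots,Z_j,Z_N]\big|\le\big\|\mathbb E[F\mid Z_1,\dots,Z_j,Z_N]-M_j\big\|_1.$$

The left side has second moment $\sum_d\binom jd\gamma_d$. The right side has the law of $\|M_{j+1}-M_j\|_1$. Summing over $j$ and applying (7) gives

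$$\sum_d\binom N{d+1}\gamma_d\le c\,\mathbb ET^2.$$

Cauchy–Schwarz in (8) now yields

$$\mathbb ET^2\le c\sum_{d=0}^n\binom nda_d\cdot\frac{\binom nd}{\binom N{d+1}}.\tag{9}$$

**Identifying the variance.** Let $\lambda_d=\binom nd/\binom Nd$. This is the fraction of sets $I$ that contain a given set of size $d$. Therefore $\bar u=\sum_{J\subset[N],\,|J|\le n}\lambda_{|J|}u^J$, and $\mathbb E\,\mathcal D[\bar u^2]=\sum_d\binom nd\lambda_da_d$. Exchangeability gives $\mathbb E\,\mathcal D[u_{[n]}\bar u]=\mathbb E\,\mathcal D[\bar u^2]$. Hence

$$\mathbb E\,\mathcal D[u_{[n]}^2]=\sum_d\binom nda_d,\qquad\mathbb E\,\mathcal D[(u_{[n]}-\bar u)^2]=\sum_d\binom nd(1-\lambda_d)a_d.\tag{10}$$

Finally, we claim that

$$\frac{\binom nd}{\binom N{d+1}}=\frac{\lambda_d}{N-d}+\frac{d\lambda_d}{N-d}\le\frac1N+\frac{1-\lambda_d}{k}.$$

The first summand equals $\binom nd\big/\big(N\binom{N-1}d\big)$, which is at most $1/N$. The bound on the second follows from

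$$\frac1{\lambda_d}=\prod_{j=n+1}^N\Big(1+\frac d{j-d}\Big)\ge1+\frac{kd}{N-d}.$$

Substituting the claim into (9) and using (10) proves the lemma. ∎

### B.2 Proof of Lemma B.2

We find $z$ such that

$$\operatorname{avg}_i\ell(v_i,y)\ge\ell(z,y)+\kappa\big[\operatorname{avg}_i(z-v_i)^2+2h(y-z)\big].\tag{11}$$

This suffices, because the bracket in (11) exceeds the bracket in the lemma by $(z-\bar v-h)^2$.

Suppose first that some $v_i$ is an endpoint at which $\psi'$ is infinite. Let $z$ be the first such $v_i$. For $y=z$, (11) follows from Assumption 1. For the other label, the left side of (11) is infinite.

Otherwise we use the standard three-point argument. The function $\Phi(q)=\operatorname{avg}_id(q,v_i)-2\kappa hq$ differs from $\psi$ by an affine function. Let $z$ be its unique minimizer on $[0,1]$. Optimality implies that $\Phi'(z)$ is finite and that $\Phi'(z)(y-z)\ge0$. Hence $\Phi(y)-\Phi(z)\ge d(y,z)$. Rearranging and using $d(z,v_i)\ge\kappa(z-v_i)^2$ gives (11). ∎

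### B.3 The bound from held-out data

For comparison, and for use at very fine resolutions, we record what sample splitting gives. Take $U=\mathcal X$ and omit the averaging, so that $\bar f=f$ and $V=0$. Estimate $\mu_{b,g}$ from the $k$ fresh examples alone. The case $n=0$ of Lemma B.1 gives $\mathbb E\,\Xi^2\le12HB/k$. Step 2 with $\Lambda=3$ then produces a learner on $n+k$ examples for which

$$\mathbb E\max_A\mathbf{cal}^B_{\hat f}(A)^2\le4\Delta+\frac{208HB}{k}.\tag{12}$$

To reach the additive error $HB/n$, this bound needs $k$ of order $n$.

## C Proof of Corollary 2.3

Write $\lesssim$ for inequality up to a universal constant. We may assume $\rho<\infty$. Every learner on $n+k$ examples has average risk at least $R_{n+k}$, so the prior mean of $\Delta$ is at most $\rho+ks$. Averaging (2) with $k=\lceil HB^3\rceil$ gives

$$\mathbb E\max_A\mathbf{cal}^B_{\hat f}(A)^2\lesssim\rho+HB^3s+\frac{HB}{n+HB^3}.\tag{13}$$

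This proves (a). All gaps are at most one, so for (b) and (c) we may assume $Hs<1$. Put $B_0=(Hs)^{-1/5}$.

For (c), take $B=\lceil B_0\rceil\le2B_0$. The last term of (13) is at most $B^{-2}$, so the right side is $\lesssim\rho+(Hs)^{2/5}$. Now apply parts (c) and (a) of Lemma 2.1.

For (b), averaging (12) with $k=\lceil\sqrt{HB/s}\,\rceil$ gives $\mathbb E\max_A\mathbf{cal}^B_{\hat f}(A)\lesssim\sqrt\rho+(HBs)^{1/4}$. In Lemma 2.1(d), use this bound for $B>B_0$ and part (a) for $B\le B_0$. With sums taken over powers of two,

$$\begin{aligned}\mathbb E\max_A\mathbf{scal}_{\hat f}(A)&\lesssim\sqrt\rho+\sum_{B\le B_0}\Big(\sqrt{HBs}+\sqrt{\tfrac H{Bn}}\Big)+\sum_{B>B_0}\frac{(Hs)^{1/4}}{B^{3/4}}\\&\lesssim\sqrt\rho+(Hs)^{2/5}+\sqrt{H/n}.\end{aligned}$$

It remains to count the sample sizes $n\ge N$ with $\sigma_n>s$. Let $n_1$ be the smallest, and choose $k_1$ with $r_{n_1}-r_{n_1+k_1}>sk_1$. Let $n_2$ be the smallest one that is at least $n_1+k_1$, and continue in this way. The intervals $[n_i,n_i+k_i)$ are disjoint and cover all such sample sizes. Telescoping gives $s\sum_ik_i\le r_N$. ∎

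## D Lower bounds for the calibration gap

### D.1 Proof of Theorem 2.5

The construction hides independent signs in a staircase of conditional probabilities, much as in [6].

**Construction.** Let $J$ be the set of integers in $[B/4,3B/4]$, so that $B/3\le|J|\le B$. Let $X=(j,a)$ be uniform on the $M=K|J|$ cells of $J\times[K]$, and let $A=a$. Put $\eta^2=M/(128N)$. Since $N\ge KB^3$, we have $B\eta\le1/8$. Draw independent uniform signs $\theta_c$, and in cell $c=(j,a)$ set

$$\Pr[Y=1\mid X=c]=j/B+\eta\theta_c.$$

**Part (a).** Here $r_N\le r_0=\eta^2$. By the last assertion of Corollary 2.3, at most $N/2$ sample sizes $n\ge N$ have $\sigma_n>2\eta^2/N$.

**Part (b).** Fix a cell $c=(j,a)$ and all the other signs. Every conditional probability $v$ in the construction lies in $[3/16,13/16]$, so $v(1-v)\ge1/8$. We use the bound $\mathrm{KL}(\mathrm{Ber}(v')\,\|\,\mathrm{Ber}(v))\le(v'-v)^2/(v(1-v))$. The laws of the sample under $\theta_c=1$ and $\theta_c=-1$ then have divergence at most $32n\eta^2/M\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

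Let $m_c\in[0,1]$ be twice the smaller of the two posterior probabilities of $\theta_c$. Its mean is one minus this distance, so $\mathbb E\,m_c\ge1/2$.

Condition on the sample, the learner's seed and the other signs. Let $\omega_c\in[0,1]$ be the mean of $w_j(\hat f(c))$ over any randomness used at prediction time. The quantity

$$t_c=\mathbb E_{\mathcal D}\big[\mathbf 1\{A=a\}\,w_j(\hat f)(Y-\hat f)\big]$$

is then a constant plus $\theta_c\eta\omega_c/M$. So the conditional mean of $|t_c|$ is at least $m_c\omega_c\eta/M$.

We have $m_c\omega_c\ge m_c-(1-\omega_c)$ and $1-w_j(v)\le B|v-j/B|$. Also $|f_n(c)-j/B|\le\eta$ and $\mathbb E|\hat f-f_n|\le\sqrt\rho$. Summing over the cells,

$$\mathbb E\,\mathbf{cal}^B_{\hat f}(A)\ge\sum_c\mathbb E|t_c|\ge\eta\Big(\frac12-B(\sqrt\rho+\eta)\Big)\ge\frac\eta4.\qquad∎$$

### D.2 Proof of Theorem 2.6

(a) Let $X$ be uniform on $\mathbb F_2^{n+1}$ and let $Y=\langle\theta,X\rangle$. The coordinates of $\theta$ are independent, with $\Pr[\theta_1=0]=2/3$ and the others uniform.

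The $n$ training features are linearly independent with probability $\prod_{i=2}^{n+1}(1-2^{-i})\ge1/2$. In that case exactly one nonzero vector $v$ is orthogonal to all of them. By symmetry $v$ is uniform on the nonzero vectors, so $v_1=1$ with conditional probability at least $1/2$.

On this event the posterior has two atoms. They differ by $v$ and have weights $2/3$ and $1/3$. Where $\langle v,x\rangle=0$, the prediction $f_n(x)$ is exact. On the other half of the domain, $(2f_n-1)(Y-f_n)$ is identically $1/9$ if the heavier atom is the true one, and identically $-2/9$ otherwise. Since $2z-1=\sum_b(2b/B-1)w_b(z)$ has coefficients in $[-1,1]$, we obtain $\mathbf{cal}^B_{f_n}(A)\ge1/18$.

(b) Fix distinct numbers $v_1,\dots,v_M\in(1/3,2/3)$. Let $X$ be uniform on $[M]$ and let $Y=\theta_X$, where the $\theta_x\sim\mathrm{Ber}(v_x)$ are independent. The optimal learner predicts $\theta_x$ at observed points and $v_x$ elsewhere. Therefore

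$$r_n=(1-1/M)^n\operatorname{avg}_xv_x(1-v_x),$$

which gives $r_n\ge1/9$ and $\sigma_n\le1/(4M)$. At least half of the points are unobserved. Each of these is alone in its level set and has $|Y-f_n|\ge1/3$. Hence $\mathbf{cal}_{f_n}(A)\ge1/6$. ∎

## E Lower bounds for the separation and independence gaps

We use an approximate form of the computation in [15]. Fix $\mathcal D$ and $f$, and let $m_A=\mathbb E[f-Y\mid A]$. Then $\mathbb E|m_A|\le\mathbf{cal}^1_f(A)$, and

$$\mathbb E[f\mid A]-\mathbb Ef=(q_A-\bar q)+(m_A-\mathbb E\,m_A).$$

Hence $\mathbf{ind}_f(A)\ge Q_A-2\,\mathbf{cal}^1_f(A)$.

For separation, put $\phi_y=\mathbb E[f\mid Y=y]$, so that $\mathbb Ef=\phi_0+(\phi_1-\phi_0)\bar q$. Jensen's inequality, applied conditionally on $A$, gives

$$\begin{aligned}\mathbf{sep}_f(A)&\ge\mathbb E\big|\mathbb E[f\mid A]-\phi_0-(\phi_1-\phi_0)q_A\big|\\&=\mathbb E\big|C_f(q_A-\bar q)+m_A-\mathbb E\,m_A\big|\\&\ge C_fQ_A-2\,\mathbf{cal}^1_f(A).\end{aligned}$$

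Take expectations and apply Corollary 2.3(a) with $B=1$ and $\mathcal A=\{A\}$. This proves Corollary 2.4. ∎
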